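# Clock-Free Grid-Forming Inverters Can Approximate Arbitrary Dynamics on Lightly Loaded Passive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid-Angle Control (HAC) admits a network-independent stability guarantee when every inverter receives its angle setpoint from a common clock. This paper asks whether such a guarantee is possible without the clock. We consider balanced three-phase inverters under arbitrary smooth, rotation-invariant control. They are connected by dynamic RL lines with one common $R/X$ ratio, and they feed impedance loads of a different angle, such as resistors. Suppose that the inverter is exponentially stable in isolation and has a positive synchronizing coefficient. We prove that every inward-pointing $C^1$ vector field on a ball is reproduced, to any accuracy and up to a slowing of time, on an attracting invariant manifold of some grid of identical copies of that inverter. On this manifold the voltage profile is arbitrarily flat and the currents are arbitrarily small. Instability, multistability and chaos therefore all occur, although the grids that exhibit them are large and weakly coupled. We deduce that a smooth rotation-invariant inverter that is exponentially stable at all nearly flat operating points of all grids exists if and only if the loads have the impedance angle of the lines. For droop control with enough output resistance, an arbitrarily weak HAC clock term makes trajectories with sufficiently small currents converge to each other on every grid.

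**Index Terms.** Grid-Forming, Inverter, Multi-Inverter, Passivity, Synchronization, Invariant Manifolds

## I. Introduction

Grids with many inverters are too large, and change too often, to be certified one configuration at a time. Operators would prefer a rule that is checked once on each device and that ensures stability wherever the device is installed. The search for such rules, and their role in grid codes, is surveyed in [1].

Miller, Desai, He, Smith and Hug [2] obtained a rule of this kind for the HAC scheme of [3]. Under local conditions on the gains, and with setpoints that solve the power flow, the inverter is passive in error coordinates. Stability then follows on any passive network. Each inverter must however know a time-dependent angle setpoint $\theta^*(t)$, which amounts to a common clock. The authors of [2] regard this as the main obstacle to using HAC. They ask how the setpoint could be reconstructed from measured currents and voltages without losing the guarantee.

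Droop control, virtual synchronous machines, matching control and dispatchable virtual oscillator control (dVOC) [4] need no clock, because their equations are invariant under a common rotation of all AC signals. This symmetry conflicts with passivity. Between a steady state that exports power $P>0$ and its rotation by an angle $\psi$, the incremental supply at the AC port is the negative constant $-|1-e^{j\psi}|^2P$. Related passivity shortages are studied in [5], [6].

A shortage of passivity defeats only one method of proof. Loop shifting, phase conditions and multipliers have produced certificates for clock-free inverters, subject to the restrictions in Table I. One may hope that a better controller or a better certificate would remove these restrictions, at least at light load.

**Table I. Decentralized stability guarantees for grid-forming control**

| Work | Clock-free | Nonlinear | Main restriction |
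|---|:-:|:-:|---|
| HAC [2] | | ✓ | Angle setpoints are known |
| dVOC [5] | ✓ | ✓ | Grid-connected, with a sufficiently passive network |
| Loop shifting [7] | ✓ | | Uniform $R/X$, load sensitivities neglected |
| Small phase [8] | ✓ | | Uniform $R/X$, every bus is grid-forming |
| Line-wise test [9] | ✓ | | Lossless quasi-static lines |
| Multipliers [10] | ✓ | | Certificate depends on the operating point |

This paper proves that the hope fails for all smooth rotation-invariant controllers. Fix a type of line and a type of impedance load with different angles, and fix an inverter that is exponentially stable alone and has a positive synchronizing coefficient. Theorem III.1 shows that the choice of the network alone can make a grid of such inverters imitate any inward-pointing vector field on a ball, arbitrarily near the flat profile. Theorem IV.1 treats the remaining inverters, and concludes that none is even locally exponentially stable on all lightly loaded grids. Line dynamics and inner control loops are retained throughout. The constructed grids are large and their induced dynamics are slow, so the results limit what can be guaranteed and do not describe a typical grid.

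The proof uses two small effects of the loads, each of which accumulates along a path. A ladder of load buses attenuates a signal while rotating it through an arbitrarily large angle. A chain of inverters carrying small flows responds exponentially more to one end than to the other. When the attenuated signal is fed to the sensitive end, a reciprocal passive network acts as a one-way coupling with any desired phase.

It is known that lossy multi-machine models have no general energy function [11], that swing equations can be chaotic [12], and that lossy oscillator models are multistable [13]. Those results concern particular models. The closest result known to us for general node dynamics is [14], where a suitable graph and a suitable linear diffusive coupling create chaos from stable equilibria. Here the coupling is dictated by Kirchhoff's laws. The method of realizing vector fields on invariant manifolds comes from [15], [16]. Phase models of lossy grids are standard [17], and the non-uniform left null vector used below has been studied in [18].

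Section II introduces the models. Section III proves the approximation theorem. Section IV determines when network-independent stability is possible without a clock, and shows the effect of a weak clock. Section V verifies the hypotheses for common controllers, and Section VI concludes.

## II. Preliminaries

### A. Clock-Free Inverter Model

Balanced three-phase signals are written as complex numbers $v=v_\alpha+jv_\beta$, in per unit.

**Definition II.1.** A **clock-free inverter** with terminal voltage $v$ and output current $i$ has an angle $\theta\in\mathbb R/2\pi\mathbb Z$, a finite-dimensional real state $x$, and dynamics

$$
\begin{aligned}
\dot\theta&=\omega(x,J,U), & \dot x&=f(x,J,U),\\
u&=e^{j\theta}h(x), & u-v&=R_oi+L_o\,di/dt,\\
J&=e^{-j\theta}i, & U&=e^{-j\theta}(u-v).
\end{aligned}\tag{1}
$$

Here $R_o,L_o\ge0$. The functions $\omega,f,h$ are smooth near the origin, with $\omega(0)=\omega_0>0$, $f(0)=0$ and $h(0)=1$.

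This is the usual model in a local $dq$ frame. The state $x$ may describe a DC link, an LC filter, inner loops and a local load of any size. Zero output current therefore need not mean that the converter is idle.

Subscripts on $\omega$ and $f$ denote derivatives at the origin. If $f_x$ is Hurwitz, then the static frequency response of the linearized inverter is the real-linear form

$$
\Omega(J,U)=\omega_JJ+\omega_UU-\omega_xf_x^{-1}(f_JJ+f_UU).\tag{2}
$$

With $Z_o=R_o+j\omega_0L_o$, the **droop coefficient** $c\in\mathbb C$ is defined by

$$
\Omega(J,Z_oJ)=-\operatorname{Re}(cJ)\qquad\text{for all }J\in\mathbb C.\tag{3}
$$

### B. Network Model

Fix a line type $R,L>0$ and a load type $R_d>0$, $L_d\ge0$, with admittances

$$
y=(R+j\omega_0L)^{-1},\qquad g=(R_d+j\omega_0L_d)^{-1}.
$$

The case of interest is $g/y\notin\mathbb R$. It always holds for resistive loads.

A **grid** is a finite connected graph in which each bus carries either a load or a copy of the inverter (1). There are $n\ge1$ inverters, all with the same settings. Each line $e$ and each load $b$ has a positive weight that multiplies its admittance. Let $B$ be the incidence matrix and $\iota$ the vector of line currents. Then $i_k=(B\iota)_k$ at inverter $k$, and

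$$
\Big(R+L\frac d{dt}\Big)\iota_e=w_e(B^\top v)_e,\qquad
\Big(R_d+L_d\frac d{dt}\Big)(B\iota)_b=-w_bv_b.\tag{4}
$$

Let $B_I,B_D$ be the inverter rows and the load rows of $B$. Let $W,W_D$ be the diagonal matrices of line weights and load weights. Eliminating $v$ gives

$$
\mathbf L\dot\iota+\mathbf R\iota=B_I^\top u,\qquad
\mathbf R=RW^{-1}+R_dB_D^\top W_D^{-1}B_D+R_oB_I^\top B_I,\tag{5}
$$

where $\mathbf L$ is the same expression in $L,L_d,L_o$. Both matrices are positive definite. The grid is thus an ordinary differential equation, and the bus voltages are functions of its state.

We remove the rotational symmetry by taking as the state the relative angles $\varphi_k=\theta_k-\theta_1$, the vectors $x_k$, and the currents $e^{-j\theta_1}\iota$. An equilibrium in these variables is a **synchronous state**.

**Definition II.2.** A state is **$\sigma$-flat** if $|e^{-j\theta_1}v_b-1|\le\sigma$ at every bus, and if all $\varphi_k$, $x_k$, $\dot\theta_k-\omega_0$, line currents and bus currents have magnitude at most $\sigma$.

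**Definition II.3.** The inverter is **synchronizing** if $f_x$ is Hurwitz and its synchronizing coefficient $-\operatorname{Im}(cy)$ is positive.

By Lemma III.2 below, two copies of a synchronizing inverter lock in phase over a long line.

### C. Attracting Subsystems

Let $\mathcal M$ be a torus or a closed ball. A $C^1$ vector field on $\mathcal M$ is **admissible** if it points strictly inward at every boundary point.

**Definition II.4.** A system **contains** an admissible vector field $G$ through a $C^1$ embedding $\Phi$ of $\mathcal M$ if $\Phi$ maps solutions of $\dot\xi=G(\xi)$ to solutions of the system, and if the following attraction property holds. On a neighborhood of $\Phi(\operatorname{int}\mathcal M)$ there are continuous maps $\pi$ into $\operatorname{int}\mathcal M$ and $r$ into $[0,\infty)$, with $\pi\circ\Phi=\mathrm{id}$ and $r\circ\Phi=0$. For some $\lambda_0>0$, every solution $z(t)$ that starts in this neighborhood satisfies

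$$
\operatorname{dist}\big(z(t),\Phi(\xi(t))\big)\le r(z(0))\,e^{-\lambda_0t},\qquad \xi(0)=\pi(z(0)).
$$

The relation is transitive. If a system contains a vector field on a torus, and that field contains $G$, then composing the two embeddings and the two maps $\pi$ shows that the system contains $G$.

We use Fenichel's theorem in the following form.

**Lemma II.5** ([19], [20, Thm. 4.1]). *Let $a_0,b_0$ be smooth on a compact neighborhood $\mathcal N$ of the graph of a smooth map $z_0$ on $\mathcal M$. Suppose that $b_0=0$ and $\partial_zb_0$ is Hurwitz on the graph, and that $G(\xi)=a_0(\xi,z_0(\xi))$ is admissible. For every $\delta>0$ there is $\delta'>0$ with the following property. If $0<\varepsilon<\delta'$ and $(a,b)$ is $\delta'$-close to $(a_0,b_0)$ in $C^1(\mathcal N)$, then*

$$
\dot\xi=\varepsilon\,a(\xi,z),\qquad \dot z=b(\xi,z)\tag{6}
$$

*contains $\varepsilon\tilde G$ through a map $\xi\mapsto(\xi,\tilde z(\xi))$, where $\tilde G$ and $\tilde z$ are $\delta$-close to $G$ and $z_0$ in $C^1$.*

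For a torus, this is the persistence of a compact normally attracting manifold of $(0,b_0)$, with its stable fibers, under the $C^1$-small perturbation to $(\varepsilon a,b)$. For a ball, shift $z_0$ to zero, interpolate the vector field to $(0,-z)$ outside a slightly larger ball, and regard the result as a system over a torus. Since $a$ points inward, nearby solutions over the original ball never reach the modified region.

## III. Arbitrary Dynamics of Clock-Free Inverters

Our main result is the following approximation theorem.

**Theorem III.1.** *Suppose that $g/y\notin\mathbb R$ and that the clock-free inverter (1) is synchronizing. Let $F$ be an admissible vector field on a closed ball $\mathbb B\subset\mathbb R^d$, and let $\sigma,\delta>0$. Then some grid contains a positive multiple of a vector field $\tilde F$ with*

$$
\|\tilde F-F\|_{C^1(\mathbb B)}<\delta,
$$

*through an embedding $\Phi$ whose image consists of $\sigma$-flat states. Moreover, there are $d$ inverters and a scale $s>0$ such that their relative angles at $\Phi(\xi)$, divided by $s$, are within $\delta$ of $\xi_1,\dots,\xi_d$.*

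The proof occupies Sections III-A to III-D. We assume without loss of generality that $\sigma\le1$. All error terms $O(\cdot)$ are meant in $C^1$ on compact sets.

### A. Reduction to the Angles

Fix a weighted graph, and let $\mathbf R_0,\mathbf L_0$ be the matrices in (5) without their last terms. The Kron-reduced admittance matrix at the inverter terminals is

$$
Y=B_I(\mathbf R_0+j\omega_0\mathbf L_0)^{-1}B_I^\top .
$$

We call $T_{kl}=-Y_{kl}=T_{lk}$ the transfer admittance between inverters $k\neq l$. The **phase model** of the graph is

$$
\dot\varphi_k=\nu_k+\sum_{l\ne k}\operatorname{Re}\big(c\,T_{kl}\,e^{j(\varphi_l-\varphi_k)}\big),\qquad \nu_k=-\operatorname{Re}(cY_{kk}).\tag{7}
$$

It is taken modulo a common rotation, so it is a vector field on $\mathbb T^{n-1}$. In particular, adding the same constant to every $\nu_k$ does not change it.

**Lemma III.2.** *Let $f_x$ be Hurwitz, and multiply all weights by $\varepsilon$. For small $\varepsilon>0$ the grid contains a vector field $\varepsilon G_\varepsilon$ on a torus parametrized by the relative angles, and $G_\varepsilon$ converges to (7) in $C^1$ as $\varepsilon\to0$. Uniformly on this torus, the currents, the $x_k$ and the $\dot\theta_k-\omega_0$ tend to zero, and the bus voltages tend to the phasor solution with inverter voltages $e^{j\varphi_k}$.*

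*Proof.* Put $x_k=\varepsilon\chi_k$, $e^{-j\theta_1}\iota=\varepsilon\hat\iota$ and $\hat u_k=e^{j\varphi_k}h(\varepsilon\chi_k)$. Let $\mathbf R_\varepsilon=\mathbf R_0+\varepsilon R_oB_I^\top B_I$, and define $\mathbf L_\varepsilon$ likewise. Equation (5) gives

$$
e^{-j\theta_1}\dot\iota=\varepsilon\,\mathbf L_\varepsilon^{-1}(B_I^\top\hat u-\mathbf R_\varepsilon\hat\iota).
$$

Hence $\hat J_k=J_k/\varepsilon$, $\hat U_k=U_k/\varepsilon$ and all rotated bus voltages are smooth functions of $(\varphi,\chi,\hat\iota,\varepsilon)$, including at $\varepsilon=0$. The dynamics become

$$
\begin{aligned}
\dot\theta_k-\omega_0&=\varepsilon\big(\omega_x\chi_k+\omega_J\hat J_k+\omega_U\hat U_k+O(\varepsilon)\big),\\
\dot\chi_k&=f_x\chi_k+f_J\hat J_k+f_U\hat U_k+O(\varepsilon),\\
\dot{\hat\iota}&=-(\mathbf L_0^{-1}\mathbf R_0+j\omega_0I)\hat\iota+\mathbf L_0^{-1}B_I^\top e^{j\varphi}+O(\varepsilon).
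\end{aligned}
$$

This has the form (6), with slow variable $\varphi$. At $\varepsilon=0$ the quantities $\hat J_k,\hat U_k$ do not depend on $\chi$. The fast Jacobian is therefore block triangular, with Hurwitz diagonal blocks.

At the fast equilibrium, $\hat J_k=e^{-j\varphi_k}(Ye^{j\varphi})_k$ and $\hat U_k=Z_o\hat J_k$. By (2) and (3), the bracket in the first equation then equals $-\operatorname{Re}(c\hat J_k)$, which is the right side of (7). Lemma II.5 gives all the claims. ∎

### B. Three Building Blocks

For $\kappa>0$ put $\tau=\kappa g/y$, which is not real. In the rest of Section III, the inequality $\operatorname{Im}(cy)<0$ is used only through its consequence

$$
\operatorname{Im}\frac{cy}{2+\tau}<0\qquad\text{for all sufficiently small }\kappa>0.\tag{8}
$$

Grids will be assembled from the following blocks. In a block of weight $w$, each line has weight $w$ and each load has weight $\kappa w$.

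- A **stub** is a load bus joined to one inverter.
- A **link** is a load bus joined to two inverters. A **light link** is a link whose load is halved.
- A **ladder** of length $M\ge1$ is a path of $M$ load buses between two end inverters. Each of these load buses is also joined to a third inverter, called the hub.

Different blocks share only inverter buses, so their contributions to $Y$ add. Each contribution is proportional to the weight of the block. At a load bus with $k$ lines, the phasor equation is

$$
(k+\tau)V=\text{the sum of the neighboring voltages},\tag{9}
$$

with $\tau/2$ in place of $\tau$ for a light link.

A finite set **positively spans** a real vector space if no closed half-space through the origin contains it. This property survives small perturbations of the set. It implies that every vector is a combination of the set with nonnegative coefficients. The coefficients can be made strictly positive by first subtracting the sum of the set from the vector.

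**Lemma III.3.** *For all sufficiently small $\kappa$ the following hold.*

1. *By adding stubs, the constants $\nu_k$ in (7) can be given any values, up to a common shift.*
2. *The transfer admittances $T^{(1)}$ of a unit link and $T^{(2)}$ of a unit light link satisfy $cT^{(i)}=A_i(\rho_i-j)$, with $A_i>0$ and real $\rho_1\ne\rho_2$.*
3. *Let $T_M$ be the transfer admittance between the ends of a unit ladder of length $M$. For some $M_0$, the numbers $cT_1,\dots,cT_{M_0}$ positively span $\mathbb C$.*
4. *If the inverter voltages of a block are within $r$ of $1$, then its load voltages are within $(r+|\tau|)/(1-|\tau|)$ of $1$.*

*Proof.* 1) A stub of weight $w$ adds $w\kappa g/(1+\tau)$ to $Y_{kk}$. It therefore changes $\nu_k$ by

$$
-\frac{w\kappa}{|1+\tau|^2}\Big(\operatorname{Re}(cg)+\kappa\operatorname{Re}\big(cg\,\overline{g/y}\big)\Big).
$$

By (8), $c\ne0$. Since $g/y\notin\mathbb R$, the two real parts cannot both vanish, so the bracket is nonzero for small $\kappa$. Stubs thus move each $\nu_k$ by an arbitrary amount of one fixed sign. A sufficiently large common shift makes all the required changes have that sign.

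2) By (9), $T^{(1)}=y/(2+\tau)$ and $T^{(2)}=y/(2+\tau/2)$. Condition (8) gives $A_i>0$. The ratio $T^{(1)}/T^{(2)}$ is not real, so $\rho_1\ne\rho_2$.

3) Let $\lambda$ be the root of $\lambda+\lambda^{-1}=3+\tau$ of smaller modulus. As $\tau$ is not real, $\lambda$ is not real and $|\lambda|<1$. Apply the voltage $V_0=1$ at one end of the ladder, and zero at the hub and at the other end. Equation (9) reads $V_{i-1}+V_{i+1}=(3+\tau)V_i$ with $V_{M+1}=0$. Hence

$$
V_i=\frac{\lambda^i-\lambda^{2M+2-i}}{1-\lambda^{2M+2}},\qquad
T_M=yV_M=\frac{y\,\lambda^M(1-\lambda^2)}{1-\lambda^{2M+2}}.
$$

It follows that $T_{M+1}/T_M\to\lambda$. The argument of $cT_M$ eventually advances in one direction, by steps that are bounded away from $0$ and from $\pi$. After two full turns it has visited every open half-plane.

4) Let $E$ be the largest value of $|V-1|$ over the load buses, and suppose that $E>r$. Every load bus has an inverter as a neighbor. At a maximizing bus, (9) therefore gives $(k-|\tau|)E\le(k-1)E+r+|\tau|$, which is the claim. ∎

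From now on $\kappa$ is fixed so that Lemma III.3 holds and $|\tau|\le\sigma/10$.

### C. Arbitrary Directed Couplings

An **oscillator network** is a system

$$
\dot\vartheta_p=\nu'_p+\sum_{q\ne p}\operatorname{Re}\big(\Gamma_{pq}e^{j(\vartheta_q-\vartheta_p)}\big),\qquad p=0,\dots,m,\tag{10}
$$

taken modulo a common rotation. The constants $\nu'_p\in\mathbb R$ and $\Gamma_{pq}\in\mathbb C$ are arbitrary. In contrast to (7), no reciprocity or passivity is imposed.

**Proposition III.4.** *For every oscillator network $G$ and every $\delta>0$, some grid contains a positive multiple of a vector field that is $\delta$-close to $G$ in $C^1(\mathbb T^m)$. The embedding sends all points with $\max_p|\vartheta_p-\vartheta_0|\le\sigma/10$ to $\sigma$-flat states. For each $p$, one inverter has a relative angle within $\delta$ of $\vartheta_p-\vartheta_0$.*

*Proof.* **Step 1: a cell that responds to one end.** A cell consists of inverters $0,\dots,2N$. Inverters $k$ and $k+1$ are joined by a unit link if $k$ is even, and by a unit light link if $k$ is odd. Choose $0<\alpha\le\sigma/10$ such that $|\rho_i|\tan\alpha<1$ for $i=1,2$. Put $\varphi^\circ_k=0$ for even $k$ and $\varphi^\circ_k=\alpha$ for odd $k$.

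Let $X$ be the right side of (7) for the cell, with the constants chosen so that $X(\varphi^\circ)=0$. Each coupling term is $A_i(\sin\psi+\rho_i\cos\psi)$, where $\psi=\varphi_l-\varphi_k$. Thus $DX(\varphi^\circ)=-\Lambda$, where $\Lambda$ is the Laplacian of a path with the positive directed weights

$$
\begin{aligned}
k\text{ even:}\quad&\gamma_{k,k+1}=A_1(\cos\alpha-\rho_1\sin\alpha), &&\gamma_{k+1,k}=A_1(\cos\alpha+\rho_1\sin\alpha),\\
k\text{ odd:}\quad&\gamma_{k,k+1}=A_2(\cos\alpha+\rho_2\sin\alpha), &&\gamma_{k+1,k}=A_2(\cos\alpha-\rho_2\sin\alpha).
\end{aligned}
$$

Such a Laplacian has a positive left null vector $\ell$, which we normalize by $\ell^\top\mathbf 1=1$. The matrix $-\Lambda$ is Hurwitz on the invariant subspace $\{\zeta:\ell^\top\zeta=0\}$. On a path, $\ell_k\gamma_{k,k+1}=\ell_{k+1}\gamma_{k+1,k}$, and therefore

$$
\frac{\ell_{2N}}{\ell_0}=\left(\frac{1-\rho_1\tan\alpha}{1+\rho_1\tan\alpha}\cdot\frac{1+\rho_2\tan\alpha}{1-\rho_2\tan\alpha}\right)^{N}.\tag{11}
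$$

The base in (11) differs from $1$ because $\rho_1\ne\rho_2$. Call the end with the larger entry $\ell_{\rm h}$ the **head**, and the other end, with entry $\ell_{\rm t}$, the **tail**. Both ends have $\varphi^\circ_k=0$. The ratio $\beta=\ell_{\rm t}/\ell_{\rm h}$ tends to zero as $N\to\infty$.

**Step 2: weakly coupled cells.** Take one cell for each oscillator, and use the head of cell $0$ as the reference inverter. For every ordered pair $p\ne q$ and every $M\le M_0$, add a ladder of length $M$ and weight $\mu w_{pqM}$. Its ends are the head of cell $p$ and the tail of cell $q$, and its hub is the tail of cell $p$. The positive numbers $w_{pqM}$ and $\mu$ are chosen below.

By Lemma III.3(1), stubs can be added so that the phase model of the whole graph is

$$
\dot\varphi^p=X(\varphi^p)+\mu H_p(\varphi),\qquad p=0,\dots,m.\tag{12}
$$

Here $\varphi^p$ collects the angles of cell $p$. The function $H_p$ consists of the ladder couplings and of constants that we may choose freely.

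Introduce coordinates $\varphi^p=\varphi^\circ+\vartheta_p\mathbf 1+\mu\zeta_p$ with $\ell^\top\zeta_p=0$. Let $H_p^\circ(\vartheta)$ be the value of $H_p$ at $\zeta=0$. Since $X(\varphi^p)=-\mu\Lambda\zeta_p+O(\mu^2)$ and $\ell^\top\Lambda=0$, equation (12) becomes

$$
\begin{aligned}
\dot\vartheta_p&=\mu\big(\ell^\top H_p^\circ(\vartheta)+O(\mu)\big),\\
\dot\zeta_p&=-\Lambda\zeta_p+(I-\mathbf 1\ell^\top)H_p^\circ(\vartheta)+O(\mu).
\end{aligned}\tag{13}
$$

Modulo rotation, this has the form (6) over $\mathbb T^m$, with reduced vector field $(\ell^\top H^\circ_p)_p$.

**Step 3: matching the coefficients.** The reduced field is an oscillator network. Let $T'_M$ be the transfer admittance between the hub and an end of a unit ladder. At $\zeta=0$ the head and the tail of a cell have the same angle, so the coupling between them contributes only a constant. The ladder $(p,q,M)$ therefore adds to the pair $(\Gamma_{pq},\Gamma_{qp})$ the vector

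$$
w_{pqM}\,\ell_{\rm h}\,\big(cT_M+\beta cT'_M,\ \ \beta c\,(T_M+T'_M)\big).\tag{14}
$$

The ladder $(q,p,M)$ adds the corresponding vector with its entries exchanged.

At $\beta=0$, the $2M_0$ directions obtained in this way are $(cT_M,0)$ and $(0,cT_M)$. They positively span $\mathbb C^2$ by Lemma III.3(3). Fix $N$ so large that the directions still positively span at the actual value of $\beta$. Positive weights $w_{pqM}$ then produce any prescribed pair $(\Gamma_{pq},\Gamma_{qp})$, and the resulting graph is connected. The free constants in $H_p$ produce the prescribed $\nu'_p$. The reduced field is now exactly $G$.

**Step 4: choice of the small parameters.** Let $\delta'$ be given by Lemma II.5 for (13) and the tolerance $\delta$. Fix $\mu<\delta'$ so small that the errors in (13) are below $\delta'/2$. Require also that all entries of $\mu\zeta$ are below $\min(\delta,\sigma)/20$ on the neighborhood $\mathcal N$. This fixes the weighted graph.

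Now apply Lemma III.2. Since $\mu$ is fixed, for small $\varepsilon$ the field $G_\varepsilon$ also has the form (13), with errors below $\delta'$. It therefore contains $\mu\tilde G$, where $\tilde G$ is $\delta$-close to $G$. By transitivity, the grid contains $\varepsilon\mu\tilde G$.

The head of cell $p$ has a relative angle within $\delta$ of $\vartheta_p-\vartheta_0$. If all $|\vartheta_p-\vartheta_0|\le\sigma/10$, then every relative inverter angle is at most $3\sigma/10$ in magnitude. By Lemma III.3(4), all phasor voltages are then within $\sigma/2$ of $1$. The last assertion of Lemma III.2 makes these states $\sigma$-flat for small $\varepsilon$. ∎

### D. Proof of Theorem III.1

It remains to place $F$ inside an oscillator network at small amplitude. We evaluate polynomials with fast auxiliary variables, as in Korzukhin's theorem of chemical kinetics.

Choose an admissible polynomial vector field $P$ with $\|P-F\|_{C^1}<\delta/2$. By the identity $4ab=(a+b)^2-(a-b)^2$, it can be evaluated with affine operations and squares. Thus there are variables

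$$
z_p=\xi_p\quad(p\le d),\qquad z_p=\psi_p(z_1,\dots,z_{p-1})\quad(d<p\le m),
$$

and an affine map $\Psi$ with $P(\xi)=\Psi(z)$. Each $\psi_p$ is either affine or equal to some $z_q^2$. In the second case we call $p$ a square index. By inserting copies of variables, we arrange that $q$ is then not a square index.

Let $s>0$ be small. Put $s_p=s^2$ for square indices and $s_p=s$ for all others. Let oscillator $0$ be at rest with $\vartheta_0=0$, and write $\vartheta_p=s_pz_p$. For all $p,q\ge1$, including $p=q$,

$$
\frac{\sin(\vartheta_q-\vartheta_p)+\sin\vartheta_p}{s_q}
=z_q\int_0^1\cos(t\vartheta_q-\vartheta_p)\,dt=z_q+O(s).\tag{15}
$$

If $p$ is a square index and $q$ is not, then

$$
\frac{2-2\cos(\vartheta_q-\vartheta_p)}{s^2}=z_q^2+O(s).\tag{16}
$$

Constants, and constant multiples of the left sides of (15) and (16), are permitted terms in the $p$-th equation of (10). Indeed, $\sin\vartheta_p$ is a coupling to oscillator $0$. Hence there is an oscillator network $G_s$ that reads

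$$
\dot\xi=s\big(\Psi(z)+O(s)\big),\qquad
\dot z_p=-z_p+\psi_p(z)+O(s)\quad(p>d).\tag{17}
$$

This has the form (6) over $\mathbb B$. The fast Jacobian is triangular with diagonal entries $-1$, and the reduced field is $P$.

Let $\delta'$ be given by Lemma II.5 for the tolerance $\delta/2$. Fix $s<\delta'$ so small that the errors in (17) are below $\delta'/2$, and that all $|\vartheta_p|\le\sigma/10$ on $\mathcal N$. Every vector field sufficiently $C^1$-close to $G_s$ then contains some $s\tilde F$ with $\|\tilde F-P\|_{C^1}<\delta/2$, through a graph in $\mathcal N$.

Proposition III.4, applied with a sufficiently small tolerance below $s\delta$, gives a grid that contains a positive multiple of such a field. Transitivity gives the embedding $\Phi$. Flatness and the claim about the angles follow from the same proposition. ∎

### E. Consequences

**Corollary III.5.** *Suppose that $g/y\notin\mathbb R$ and that the inverter is synchronizing. For every $\sigma>0$, each of the following occurs in some grid.*

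1. *A $\sigma$-flat synchronous state is unstable, and there are trajectories starting arbitrarily near it along which an angle difference grows without bound.*
2. *The number of exponentially stable $\sigma$-flat synchronous states exceeds any prescribed integer.*
3. *There is an attracting limit cycle of $\sigma$-flat states.*
4. *There is a chaotic hyperbolic attractor of $\sigma$-flat states.*

*Proof.* For 1), put $a=\sigma/20$ and apply Proposition III.4 to

$$
\dot\vartheta_0=0,\qquad\dot\vartheta_1=\sin\vartheta_1,\qquad
\dot\vartheta_2=2\cos a-\cos\vartheta_2-\cos(\vartheta_1-\vartheta_2),
$$

with $\vartheta_0=0$. The point $(\vartheta_1,\vartheta_2)=(0,a)$ is a source, with eigenvalues $1$ and $2\sin a$. A trajectory that leaves it with $\vartheta_1\ne0$ enters the trapping band $|\vartheta_1-\pi|\le1/2$. In this band $\dot\vartheta_2\ge2\cos a-1/2>1$. The source, the entry into the band and the inequality $\dot\vartheta_2>1$ all persist under $C^1$-small perturbations.

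For 2) to 4), apply Theorem III.1 to a vector field that has the required hyperbolic attractors, which are structurally stable. For 4) one may take the suspension of an Anosov toral automorphism, embedded in a ball with contracting normal directions. Definition II.4 carries attraction over to the full grid. ∎

**Remark 1.** No exact tuning is needed. Every step tolerates a $C^1$-small error, so the conclusions hold for an open set of weights. A smooth change of setpoints of order $\varepsilon$ adds only constants to (7), and does not alter its Jacobian.

**Remark 2.** Requiring a strong line at every inverter does not remove the instability. Take two copies of a grid from Corollary III.5, and join corresponding inverter buses by lines of any weight. The states in which both copies agree and the new lines carry no current form an invariant set with the original dynamics. The unstable state and the chaotic set survive, although the latter need not remain attracting.

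## IV. Network Independence With and Without a Clock

### A. Clock-Free Control

The next requirement is deliberately weak. It is local, it concerns identical inverters, and it applies only as near to the flat profile as the designer wishes.

**Definition IV.1.** A clock-free inverter is **network-independent** for given line and load types if there is $\sigma>0$ such that every $\sigma$-flat synchronous state of every grid is exponentially stable.

**Theorem IV.1.** *A network-independent clock-free inverter of the form (1) exists if and only if $g/y\in\mathbb R$.*

*Proof.* Let $g/y\notin\mathbb R$, and suppose that (1) is network-independent. The grid with a single bus shows that $f_x$ is Hurwitz, so $c$ is defined.

Assume first that $c=0$. Join two inverters by a line, and linearize at the state with equal angles and no current. In the frame rotating at $\omega_0$ we have $U_k=Z_oJ_k+L_o\dot J_k$. By (2) and (3),

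$$
\frac d{dt}\big(\delta\theta_k-\omega_xf_x^{-1}x_k-\Omega(0,L_oJ_k)\big)=\Omega(J_k,Z_oJ_k)=0,
$$

where $\delta\theta_k$ is the angle deviation. The difference of these two conserved quantities is a nonzero linear first integral in the relative variables. The linearization has a zero eigenvalue, which is a contradiction.

Now let $c\ne0$. The imaginary part in (8) has the sign of

$$
2\operatorname{Im}(cy)+\kappa\operatorname{Im}\big(cy\,\overline{g/y}\big).
$$

The two coefficients do not both vanish, so this has a fixed nonzero sign for small $\kappa$. If the sign is negative, then (8) holds, and the proof of Corollary III.5(1) gives an unstable $\sigma$-flat synchronous state for every $\sigma$.

If the sign is positive, join two inverters by a link. The phase model is

$$
\dot\varphi=2\operatorname{Im}\Big(\frac{cy}{2+\tau}\Big)\sin\varphi,
$$

which has a hyperbolic repeller at $0$. There the load voltage is $2/(2+\tau)$. By Lemma III.2, the grid has an unstable $\sigma$-flat synchronous state once $\kappa$ and then $\varepsilon$ are small. This proves necessity.

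For sufficiency, let $g/y\in\mathbb R$. After rescaling the load weights, $(R_d,L_d)=(R,L)$. Take the inverter

$$
u=e^{j\theta},\qquad\dot\theta=\omega_0-\operatorname{Im}U,\qquad(R_o,L_o)=(R,L).
$$

We use time-domain Kron reduction as in [21]. Applying $R+L\,d/dt$ to the bus currents gives $(BWB^\top+D)v=(u,0)$. Here $D$ is diagonal, with entry $1$ at each inverter and $w_b$ at each load. The matrix on the left is an irreducible nonsingular M-matrix, so its inverse $S$ is symmetric with positive entries. Consequently

$$
\dot\theta_k=\omega_0+\sum_lS_{kl}\sin(\theta_l-\theta_k)
$$

holds exactly, where the sum is over the inverters. For $\sigma<\pi/4$, the Jacobian of this system at a $\sigma$-flat state is the negative of a Laplacian with positive weights. It is Hurwitz in the relative angles. The currents obey the stable linear system (5) and do not feed back into the angles, so the synchronous state is exponentially stable. ∎

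**Remark 3.** Theorem IV.1 concerns stability itself, so it binds every method of certification. It shows that a uniform $R/X$ ratio of the lines does not suffice. A certificate that applies to an inverter of the form (1) must restrict the loads, as in [7], [8], or must use information on the network or the operating point beyond its flatness.

### B. An Arbitrarily Weak Clock

Consider droop control with a real coefficient $c>0$, augmented by the half-angle term of HAC:

$$
u=e^{j\theta},\qquad
\dot\theta=\omega_0-c\operatorname{Re}J-\gamma\sin\frac{\theta-\omega_0t}{2},\qquad\theta\in\mathbb R.\tag{18}
$$

The angles are initialized with the representatives $\theta_k(0)\in[-\pi,\pi]$. The setpoint $\omega_0t$ need not solve the power flow. For $\gamma=0$ this inverter is synchronizing, so Theorem III.1 applies to it.

**Theorem IV.2.** *Let $0<c\le R_o\omega_0/2$ and $\gamma>0$. There is $\sigma>0$, depending only on $c,\gamma,R_o$, such that on every grid any two trajectories of (5), (18) whose inverter currents remain at most $\sigma$ in magnitude converge to each other.*

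*Proof.* Work in the frame rotating at $\omega_0$, so that $\theta$ now denotes the deviation from the clock. Put $r=4c\sigma/\gamma$, and take $\sigma$ so small that $r\le\pi$. For $r\le|\theta_k|\le\pi$ we have $\gamma|\sin(\theta_k/2)|\ge\gamma r/\pi>c\sigma$. All angles therefore enter $[-r,r]$ in finite time and stay there. We restart time at that moment.

The transfer matrix from $u$ to $i$ in the stationary frame is

$$
\mathcal Y(s)=C(I+s\Theta)^{-1}C^\top,\qquad
C=B_I\mathbf R^{-1/2},\qquad
\Theta=\mathbf R^{-1/2}\mathbf L\mathbf R^{-1/2}\succ0.
$$

By (5), $\|C\|^2\le1/R_o$. For $\operatorname{Re}s\ge0$ and each eigenvalue $t$ of $\Theta$,

$$
\Big|\frac1{1+st}\Big|\le1,\qquad
\Big|\frac1{1+(s\pm j\omega_0)t}-\frac1{1\pm j\omega_0t}\Big|\le\frac{|s|}{\omega_0}.
$$

Define $K(s)=\frac j2\big(\mathcal Y(s+j\omega_0)-\mathcal Y(s-j\omega_0)\big)$. In the closed right half-plane we obtain

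$$
\|\mathcal Y(s)\|\le\frac1{R_o},\qquad
c\,\|K(s)-K(0)\|\le\frac{|s|}2,\qquad
K(0)=-\operatorname{Im}\mathcal Y(j\omega_0)\succeq0.\tag{19}
$$

Let $Q(s)=(s+\gamma/2)I+cK(s)$. For a complex unit vector $z$, (19) gives $z^*Q(s)z=s(1+b)+a$, with $|b|\le1/2$ and real $a\ge\gamma/2$. The first term lies in the sector $|\arg|\le2\pi/3$, so $|z^*Qz|\ge\sqrt3\,\gamma/4$. Thus $Q^{-1}$ is stable and strictly proper, with gain at most $4/(\sqrt3\,\gamma)$.

Let $\Delta=\theta-\theta'$ be the difference of the angles of the two trajectories. Componentwise,

$$
|e^{j\theta}-e^{j\theta'}-j\Delta|\le r|\Delta|,\qquad
\Big|\sin\frac\theta2-\sin\frac{\theta'}2-\frac\Delta2\Big|\le\frac{r^2}{16}|\Delta|,
$$

$$
J-J'=(i-i')+(e^{-j\theta}-1)(i-i')+(e^{-j\theta}-e^{-j\theta'})\,i'.
$$

The signal $i-i'$ is the response of $\mathcal Y(s+j\omega_0)$ to $e^{j\theta}-e^{j\theta'}$, plus an exponentially decaying term. The real part of the response to $j\Delta$ is $K\Delta$. Subtracting the two copies of (18) therefore gives $Q\Delta=e$, where on every interval $[0,t_1]$

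$$
\|e\|_{L^2}\le\Big(\frac{2cr}{R_o}+c\sigma+\frac{\gamma r^2}{16}\Big)\|\Delta\|_{L^2}+\text{const}.
$$

The constant does not depend on $t_1$. Choose $\sigma$ so that the bracket is below $\sqrt3\,\gamma/4$. The small-gain inequality then gives $\Delta\in L^2[0,\infty)$. Since $\dot\Delta$ is bounded, $\Delta\to0$. The difference of the line currents tends to zero by (5). ∎

## V. Examples

This section checks Definition II.3 for three controllers. In each case Theorem III.1 applies for every line type and every load type of a different angle.

**Droop control and virtual synchronous machines.** Let $\dot\theta=\omega_0-k_Px_1$ and $h(x)=1-k_Qx_2$, where $x_1,x_2$ are first-order low-pass filtered active and reactive powers and $k_P>0$. Then $f_x$ is Hurwitz and $c=k_P$. The synchronizing coefficient is $k_P\omega_0L|y|^2>0$. Neither the virtual inertia nor the voltage droop affects it.

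**dVOC.** With zero power setpoints, gains $\eta,\alpha_0>0$ and rotation angle $\psi_0\in[0,\pi/2]$, the law of [4], in the form used in [5], is

$$
\dot u=j\omega_0u-\eta e^{j\psi_0}i+\eta\alpha_0(1-|u|^2)u.
$$

Writing $u=(1+x)e^{j\theta}$ gives $f_x=-2\eta\alpha_0$ and $c=-j\eta e^{j\psi_0}$. The synchronizing coefficient is $\eta\operatorname{Re}(e^{j\psi_0}y)>0$.

**HAC with a measured angle.** Take the converter of [2] with an RL filter $Z_o\neq0$ and no AC shunt branch. Replace $\theta^*(t)$ by the angle of the terminal voltage. Let $x=v_{\rm dc}-v_{\rm dc}^*$, let the modulation magnitude be $\mu_0=1/v_{\rm dc}^*$, and let the DC reference current cover the no-load losses. Then

$$
C_{\rm dc}\dot x=-\tilde G_{\rm dc}x-\mu_0\operatorname{Re}J,\qquad
\dot\theta=\omega_0+\eta x-\gamma\sin\frac{\theta-\arg v}2,
$$

with $h(x)=1+\mu_0x$ and effective DC conductance $\tilde G_{\rm dc}>0$. To first order, $\theta-\arg v=\operatorname{Im}U$. Hence $f_x<0$, and

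$$
c=\frac{\eta\mu_0}{\tilde G_{\rm dc}}-\frac{j\gamma Z_o}2,\qquad
-\operatorname{Im}(cy)=\frac{\eta\mu_0\omega_0L|y|^2}{\tilde G_{\rm dc}}+\frac\gamma2\operatorname{Re}(Z_oy).
$$

This is positive for all $\eta,\gamma\ge0$ that are not both zero. The case $\gamma=0$ is matching control. Substituting the locally measured angle for the clock thus admits every behavior in Corollary III.5, however the gains are tuned. With an LC filter the model is still of the form (1), so Theorem IV.1 excludes network independence in that case as well.

## VI. Conclusion

This paper showed that the common clock behind the guarantee of [2] cannot be replaced by smooth rotation-invariant feedback of local measurements. When lines and impedance loads have different angles, no such controller is exponentially stable at all nearly flat operating points of all grids. If the controller is synchronizing, the network can impose an approximation of any inward-pointing vector field on a ball. For droop control with enough output resistance, any positive clock gain rules this out at sufficiently small currents.

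The construction needs load buses without inverters, many buses, and widely spread line weights. A natural next question is how the admissible loading depends on bounds for these quantities. Single-phase inverters, and controllers that are nonsmooth or that break rotational symmetry, lie outside the model (1) and are not covered here.
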